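\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{prob}{Problem}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Optimal Consumption, Investment and Insurance with Regime Switching for General Utilities and General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the infinite-horizon consumption, investment and insurance problem with regime switching of Zou and Cadenillas, who solved it for logarithmic and power utilities and losses proportional to wealth. We allow a different strictly increasing concave utility in each regime, and a loss that depends on wealth in any locally Lipschitz way and may exceed it. We assume that the risk premium is nonzero in every regime, that marginal utility satisfies an integral condition at infinity, and that the utility of zero consumption is finite in all regimes or in none. Unless the value function is identically $-\infty$, it is then a strictly concave classical solution of the Hamilton--Jacobi--Bellman equation above a wealth floor, possibly zero, and an optimal feedback policy exists there. The optimal contract is a deductible, cancelled for very large losses when bankruptcy has finite utility. For losses affine in wealth with slope in $[0,1]$, we give necessary and sufficient integral tests for a finite value, which show that the integral condition cannot be weakened.
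\end{abstract}
\end{frontmatter}

\section{Introduction}

\citet{merton} solved the continuous-time consumption and investment problem for power utilities, and \citet{klss} extended the solution to general utilities. Most investors also bear risks that can be insured but not traded. In one period, \citet{arrow} showed that a deductible is the best contract under the expected value premium principle. \citet{moore} brought this choice of contract into Merton's model.

\citet{sotomayor} let a Markov chain drive the financial market, and \citet{zou} let it drive the insurance market as well. The latter paper formulates the problem for general utilities and losses. Its verification theorems presuppose a smooth concave solution of the Hamilton--Jacobi--Bellman (HJB) equation and an admissible feedback policy. These are exhibited for four logarithmic and power utilities, with losses proportional to wealth and, in the power cases, a condition on the discount rate in each separate regime.

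Several related results are available. \citet{liu} give a verification theorem for a random horizon, with solutions for power and exponential utilities. \citet{steffensen} analyze state-dependent relative risk aversion when the insured risks are the transitions of the chain. \citet{huang} construct a classical solution for a terminal wealth problem with one switch between two power utilities. For a single power utility and no insurable loss, \citet{ghh} replace the regime-by-regime condition by an exact matrix criterion. General utilities are covered by duality theory \citep{ks,mostovyi}, which needs a convex set of feasible plans and does not address the HJB equation. In our problem that set need not be convex, because the loss need not be convex in wealth and because bankruptcy caps what the investor pays.

In this paper we treat the general problem of \citet{zou}, with a nonzero risk premium in each regime and a loss that is locally Lipschitz in wealth. We obtain three results.

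First, we prove the existence statements that their verification theorems assume (Theorem \ref{main}). Suppose that the integral condition \eqref{A} holds, that the utility of zero consumption is finite in all regimes or in none, and that the value function is not identically $-\infty$. Then, above a wealth floor common to all regimes, the value function is a strictly concave $C^2$ solution of the HJB equation, and its feedback policy is optimal. The utilities need not be differentiable, strictly concave or of Inada type. The loss need not be monotone, convex or bounded by wealth.

Second, the same theorem identifies the optimal indemnity for a loss $L$ as $(L-d)^+\one_{\{L\le\bar L\}}$, with $d$ and $\bar L$ given by the value function. The cutoff $\bar L$ is finite exactly when bankruptcy has finite utility. Thus the alternative between no insurance and a plain deductible, found by \citet{zou}, acquires a third case when losses can exceed wealth.

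Third, for affine losses with slope in $[0,1]$, we determine exactly when the value function is finite (Theorems \ref{upper} and \ref{lower}). This class contains both proportional and wealth-independent losses. In the present model, the result extends the criterion of \citet{ghh} to insurable losses and to arbitrary regime-dependent utilities.

We borrow several ideas. The use of marginal value as the independent variable, and an integral condition of the type \eqref{A} for one regime without losses, come from \citet{klss}. We use Perron's method \citep{ishii}, the passage from viscosity to classical solutions as in \citet{zari}, and conjugation of viscosity inequalities as in \citet{all}. Uniform integrability is drawn from a finite dual value, as in \citet{ks}, and the utility is perturbed near zero in the spirit of \citet{hhj}. In static models, bankruptcy is known to limit the demand for cover \citep{huberman,shavell}, and truncated stop-loss contracts appear in \citet{gajek}.

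Section \ref{sec_model} sets up the problem and Section \ref{sec_ver} contains the verification theorems. Section \ref{sec_sol} constructs the solution and Section \ref{sec_fin} gives the finiteness tests. Section \ref{sec_econ} draws economic consequences, and Section \ref{sec_con} concludes.

\section{The Model}\label{sec_model}

Let $W$ be a Brownian motion. Let $\epsilon$ be a Markov chain on $\St=\{1,\dots,S\}$ with generator $Q=(q_{ij})$, where $q_{ij}>0$ for $j\ne i$. Let $F$ be a probability measure on $\R$, and let $N^i$, $i\in\St$, be Poisson random measures with intensities $\lambda_i\,dt\,F(dz)$. These objects are independent, and $\{\F_t\}$ is the usual augmentation of their filtration. We put $N=\sum_i\one_{\{\epsilon_{t-}=i\}}N^i$ and $\av{f}=\int f\,dF$.

In regime $i$ the interest rate is $r_i>0$, the stock has drift $\mu_i$ and volatility $\sigma_i>0$, losses arrive at rate $\lambda_i>0$, and the premium loading is $\theta_i>0$. An atom $(t,z)$ of $N$ causes the loss $\ell_{\epsilon_{t-}}(X_{t-},z)$, where $X$ is wealth and $\ell_i\ge0$ is Borel. In stochastic equations, coefficients without an index are evaluated at $\epsilon_{t-}$. Throughout the paper we assume, for every $i\in\St$:
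\begin{itemize}
\item $\kappa_i:=(\mu_i-r_i)/\sigma_i\ne0$. We put $\gamma_i:=\kappa_i^2/2$.
\item The map $x\mapsto\ell_i(x):=\ell_i(x,\cdot)$ is locally Lipschitz from $(0,\infty)$ to $L^1(F)$.
\item The utility $U_i:(0,\infty)\to\R$ is concave and strictly increasing.
\end{itemize}
We write $U_i'$ for the right derivative, $U_i(0):=U_i(0+)\ge-\infty$, and $\tilde U_i(p):=\sup_{c\ge0}[U_i(c)-cp]$ for $p\ge0$.

The investor chooses predictably the proportion $\pi_t$ of wealth held in the stock, the consumption rate $c_t\ge0$, and the indemnity $I_t(z)\in[0,\ell(X_{t-},z)]$. Wealth starts at $x>0$ and follows
\begin{equation}\label{wealth}
\begin{split}
dX_t={}&\big[rX_t+(\mu-r)\pi_tX_t-c_t-\lambda(1+\theta)\av{I_t}\big]dt+\sigma\pi_tX_t\,dW_t\\
&-\int R_t(z)\,N(dt,dz),\qquad R_t:=X_{t-}\wedge(\ell(X_{t-})-I_t).
\end{split}
\end{equation}
Put $\Theta_m:=m\wedge\inf\{t:X_t\le1/m\}$. The bankruptcy time is $\Theta:=\lim_m\Theta_m$. A \emph{policy} is a triple $u=(\pi,c,I)$ together with a nonnegative c\`adl\`ag adapted process $X$ such that, for every $m$, $\int_0^{\Theta_m}(c_t+\pi_t^2)dt<\infty$ a.s.\ and \eqref{wealth} holds on $[0,\Theta_m]$. We require $X=0$ on $[\Theta,\infty)$ and $c=0$ on $(\Theta,\infty)$. Unlike \citet{zou}, we impose no moment conditions on policies. For a discount rate $\delta>0$, let
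\[
J(x,i;u):=E_{x,i}\int_0^\infty e^{-\delta t}U_{\epsilon_t}(c_t)\,dt,
\]
with $J=-\infty$ if the negative part of the integrand is not integrable.

\begin{prob}\label{prob}
Find $V_i(x):=\sup_uJ(x,i;u)$ and a policy that attains it.
\end{prob}

The value of bankruptcy is $B_i:=E_i\int_0^\infty e^{-\delta t}U_{\epsilon_t}(0)dt$. If every $U_i(0)$ is finite, then $\delta B_i-\sum_jq_{ij}B_j=U_i(0)$, and we say that $B$ is finite. Otherwise every $B_i$ equals $-\infty$, and we write $B=-\infty$.

To state our growth condition, fix Borel functions $\xi_i:\R\to[0,1]$ with
\[
\ell_i(x,z)\ge\xi_i(z)\,x\quad\text{for all }x,z.
\]
The choice $\xi=0$ is always available. Put $\hat r_i:=r_i-\lambda_i(1+\theta_i)\av{\xi_i}$. For $\alpha<1$ define $\nu_i=\nu_i(\alpha):=1-(1+\theta_i)^{-1/(1-\alpha)}$ and
\[
\psi_i(\alpha):=\alpha r_i+\frac{\alpha\gamma_i}{1-\alpha}
+\lambda_i\big\langle(1-\xi_i\wedge\nu_i)^\alpha-1-\alpha(1+\theta_i)(\xi_i-\nu_i)^+\big\rangle .
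\]
Let $\rho(\alpha)$ be the largest real eigenvalue of $Q+\operatorname{diag}(\psi_i(\alpha))$. By the Perron--Frobenius theorem it has a strictly positive eigenvector.

\begin{lem}
The equation $\rho(\alpha)=\delta$ has exactly one root $\alpha_+$ in $(0,1)$. If $\min_i\hat r_i<0$, it has exactly one negative root $\alpha_-$.
\end{lem}

\begin{pf}
The function $\rho$ is continuous, $\rho(0)=0$, and $\rho\ge\psi_i+q_{ii}$. Also $\psi_i(\alpha)\to\infty$ as $\alpha\uparrow1$, and $\psi_i(\alpha)/|\alpha|\to-\hat r_i$ as $\alpha\to-\infty$. So the roots exist. Next,
\[
\frac{\psi_i(\alpha)}{\alpha}=r_i+\frac{\gamma_i}{1-\alpha}+\lambda_i\Big\langle\max_{0\le R\le\xi_i}\Big[\frac{(1-R)^\alpha-1}{\alpha}-(1+\theta_i)(\xi_i-R)\Big]\Big\rangle
\]
is nondecreasing in $\alpha$, so $\psi_i(s\alpha)\le s\psi_i(\alpha)$ for $0<s<1$. Since $\rho(\alpha)=\lim_t t^{-1}\ln E\exp\int_0^t\psi_{\epsilon_w}(\alpha)dw$, Jensen's inequality gives $\rho(s\alpha)\le s\rho(\alpha)$. Uniqueness follows. \hfill$\Box$
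\end{pf}

Our growth condition is
\begin{equation}\label{A}
\int_1^\infty U_i'(c)^{1/(1-\alpha_+)}\,dc<\infty\quad\text{for every }i\in\St.\tag{A}
\end{equation}
It holds for every utility that is bounded above, and for the logarithm. It implies $U_i'(\infty)=0$, so $\tilde U_i$ is finite on $(0,\infty)$. Below, $C$ denotes a finite positive constant that may change from line to line.

\section{Verification Theorems}\label{sec_ver}

\subsection{Budget constraints}

Given Borel functions $h_i:\R\to[0,1+\theta_i]$ and numbers $g_{ij}\ge0$, define $H\ge0$ by $H_0=1$ and
\begin{equation}\label{H}
\frac{dH_t}{H_{t-}}=-(r-\lambda\av{h\xi})dt-\kappa\,dW_t+\int(h-1)\,\tilde N(dt,dz)+\sum_{j\ne\epsilon_{t-}}(g_{\epsilon_{t-}j}-1)\,d\tilde n^j_t .
\end{equation}
Here $\tilde N$ is the compensated measure, and $\tilde n^j$ is the compensated number of jumps of $\epsilon$ into $j$.

\begin{lem}\label{budget}
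For every policy, $e_t:=\lambda\av{(1+\theta)I_t+hR_t-h\xi X_{t-}}\ge0$ on $[0,\Theta)$, and
$H_tX_t+\int_0^{t\wedge\Theta}H_s(c_s+e_s)ds$ is a supermartingale.
\end{lem}

\begin{pf}
We have $I_t+R_t\ge X_{t-}\wedge\ell(X_{t-})\ge\xi X_{t-}$ and $h\le1+\theta$, so $e_t\ge0$. By the product rule, $HX$ has drift $-H(c+e)$ on $[0,\Theta_m]$. Thus the process in the statement, stopped at $\Theta_m$, is a nonnegative local martingale. Let $m\to\infty$ and apply Fatou's lemma. \hfill$\Box$
\end{pf}

Let $\alpha$ be a root of $\rho(\alpha)=\delta$, with eigenvector $f>0$. Define $Z>0$ by $Z_0=1$ and
\[
\frac{dZ_t}{Z_{t-}}=\Big[r+\frac{2\gamma}{1-\alpha}-\lambda(1+\theta)\av{(\xi-\nu)^+}\Big]dt+\frac{\kappa}{1-\alpha}dW_t-\int(\xi\wedge\nu)\,N(dt,dz).
\]
This is the wealth of an investor who faces the loss $\xi Z$, holds the proportion $\kappa/((1-\alpha)\sigma)$ in the stock, chooses the deductible $\nu Z$ and does not consume. Put
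\[
Y_t:=Z_t^{\alpha-1}f_{\epsilon_t}/f_{\epsilon_0},\qquad M_t:=e^{-\delta t}Y_tZ_t,
\]
\[
T_b:=\inf\{t:Z_t^\alpha\ge b\},\qquad\varsigma:=\inf\{t:M_t\le1/2\}.
\]
Let $\Omega_{b,j}$ be the event that $T_b<\varsigma$, that $Z_t/Z_{T_b}\in[1/2,2]$ on $[T_b,T_b+1]$, and that $\epsilon_t=j$ on $[T_b+1/2,T_b+1]$.

\begin{lem}\label{passage}
The process $e^{-\delta t}Y_t$ is of the form \eqref{H}. Moreover,
\[
Ee^{-\delta T_b}\le C/b\quad(b>0),\qquad E[e^{-\delta T_b};\Omega_{b,j}]\ge1/(Cb)\quad(b\ge1,\ j\in\St).
\]
\end{lem}

\begin{pf}
The drift rate of $Z^\alpha$ is $\psi(\alpha)$, so $M$ is a local martingale. In \eqref{H} take $h_i=(1-\xi_i\wedge\nu_i)^{\alpha-1}\in[1,1+\theta_i]$ and $g_{ij}=f_j/f_i$. The drift rate of $HZ$ is $-\lambda\av{(1+\theta-h)(\xi-\nu)^+}=0$. The positive local martingales $HZ$ and $M$ have the same initial value, volatility and relative jumps. Hence they coincide, and $H_t=e^{-\delta t}Y_t$.

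The first bound follows from $E[M_{T_b};T_b<\infty]\le1$. Now let $b\ge1$. The relative jumps of $Z^\alpha$ are bounded, so $M_t\le Cbe^{-\delta t}$ for $t\le T_b$. In particular $T_b\wedge\varsigma$ is bounded, and optional stopping gives $1\le1/2+CbE[e^{-\delta T_b};T_b<\varsigma]$. Given $\F_{T_b}$, the other two requirements of $\Omega_{b,j}$ have a probability that depends only on $\epsilon_{T_b}$ and $j$. It is positive because the volatility of $Z$ never vanishes. \hfill$\Box$
\end{pf}

In the rest of this section and in Section \ref{sec_sol}, we assume \eqref{A} and take $\alpha=\alpha_+$ and $H_t=e^{-\delta t}Y_t$. For $y>0$ define
\[
\Psi_i(y):=E_i\int_0^\infty e^{-\delta t}\tilde U_{\epsilon_t}(yY_t)\,dt .
\]

\begin{lem}\label{dual}
The positive parts of the integrands defining $\Psi_i(y)$ and $J(x,i;u)$ are integrable. Moreover, $J(x,i;u)\le\Psi_i(y)+xy$ and $\inf_y\Psi_i(y)=B_i$.
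\end{lem}

\begin{pf}
By Lemma \ref{passage}, $E\int_0^\infty e^{-\delta t}\one_{\{Y_t<w\}}dt\le Cw^{\alpha/(1-\alpha)}$ for all $w>0$. Since
\[
\tilde U_j(p)\le U_j(1)+\int_1^\infty U_j'(c)\one_{\{p<U_j'(c)\}}dc,
\]
the positive part in $\Psi_i(y)$ has integral at most
$C+Cy^{-\alpha/(1-\alpha)}\sum_j\int_1^\infty(U_j')^{1/(1-\alpha)}dc<\infty$.
The claims about $J$ follow from $U(c_t)\le\tilde U(yY_t)+yY_tc_t$ and Lemma \ref{budget}. The last claim holds because $\tilde U_j(p)\downarrow U_j(0)$ as $p\to\infty$. \hfill$\Box$
\end{pf}

\subsection{The HJB equation}

Let $\K$ be the class of vectors $v=(v_i)$ of nondecreasing right-continuous functions $\R\to[-\infty,\infty)$ for which there is a \emph{floor} $a\ge0$, with $a=0$ if $B$ is finite, such that:
\begin{itemize}
\item $v_i$ is finite and concave on $(a,\infty)$, and $v_i(x)/x\to0$ as $x\to\infty$;
\item $v_i(x)=B_i$ if $x\le0$ or $x<a$.
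\end{itemize}
For $v\in\K$, $x>a$, $p\ge0$ and $L\ge0$, write $k:=(1+\theta_i)p$ and set
\begin{align*}
G_i[v](x,p,L)&:=\sup_{0\le I\le L}[v_i(x-L+I)-kI]=\sup_{R\ge0}[v_i(x-R)-k(L-R)^+],\\
D_i[v](x,p)&:=(\delta+\lambda_i)v_i(x)-\sum_jq_{ij}v_j(x)-r_ixp-\tilde U_i(p)-\lambda_i\av{G_i[v](x,p,\ell_i(x))},\\
\Ha_i(p,A)&:=\sup_{w\in\R}\big[\kappa_iwp+\tfrac12w^2A\big]\in[0,\infty].
\end{align*}
Note that $\Ha_i(p,A)=-\gamma_ip^2/A$ for $A<0$. The HJB equation of Problem \ref{prob} is
\begin{equation}\label{hjb}
\Ha_i(v_i'(x),v_i''(x))=D_i[v](x,v_i'(x)),\qquad x>a,\ i\in\St.
\end{equation}
We call $v\in\K$ a \emph{classical solution} if each $v_i$ is $C^2$ on $(a,\infty)$, with $v_i'>0>v_i''$ and $v_i'(a+)=\infty$, and \eqref{hjb} holds. Put $\beta_i:=\delta+\lambda_i-q_{ii}$.

\begin{lem}\label{D}
Let $v\in\K$.
\begin{description}
\item[(a)] $D_i[v](x,p)\ge\delta v_i(x)-\sum_jq_{ij}v_j(x)-r_ixp-\tilde U_i(p)$, with equality if $p=0$.
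\item[(b)] $D_i[v]$ is concave in $p$ and locally Lipschitz on $(a,\infty)\times(0,\infty)$. It is continuous up to $p=0$ as a map into $[-\infty,\infty)$.
\item[(c)] If $w\in\K$ and $w\ge v$, then $D_i[w](x,p)\le D_i[v](x,p)+\beta_i(w_i-v_i)(x)$.
\item[(d)] Let $v_i^n:\R\to\R$ be nondecreasing, concave on $(0,\infty)$, and converge to $v_i$ on $\R\setminus\{a\}$. If $x_n\to x>a$ and $p_n\to p$, then $G_i[v^n](x_n,p_n,\ell_i(x_n))\to G_i[v](x,p,\ell_i(x))$ in $L^1(F)$.
\end{description}
\end{lem}

\begin{pf}
We have $v_i(x)-kL\le G_i\le v_i(x)$, and $G_i$ is monotone in $v$. This gives (a) and (c).

The function $G_i$ is convex and $L$-Lipschitz in $k$, and $k$-Lipschitz in $L$. For $x'>x$, replacing a retention $R$ at $x'$ by $(R-x'+x)^+$ at $x$ shows that
\[
0\le G_i(x',p,L)-G_i(x,p,L)\le v_i(x')-v_i(x)+k(x'-x).
\]
With the assumption on $\ell_i$, this gives (b).

These bounds reduce (d) to the case $x_n=x$, $p_n=p$. Fix $L$. Testing with retentions $R\ne x-a$ and using right-continuity gives $\liminf G_i[v^n]\ge G_i[v]$. If $R_n\to R$ in $[0,L]$, monotonicity and right-continuity give $\limsup v_i^n(x-R_n)\le v_i(x-R)$. Hence $\limsup G_i[v^n]\le G_i[v]$. Dominated convergence completes the proof. \hfill$\Box$
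\end{pf}

For a classical solution $v$ and $x>a$, define $d_i(x)\in(0,x-a)$ and $\bar L_i(x)$ by
\begin{equation}\label{dL}
v_i'(x-d_i(x))=(1+\theta_i)v_i'(x),\qquad
\bar L_i(x):=d_i(x)+\frac{v_i(x-d_i(x))-B_i}{(1+\theta_i)v_i'(x)} .
\end{equation}
The feedback rule of $v$ is
\begin{equation}\label{feedback}
\begin{gathered}
\pi_i^*(x):=-\frac{(\mu_i-r_i)v_i'(x)}{\sigma_i^2xv_i''(x)},\qquad
c_i^*(x):=\min\,\operatorname*{arg\,max}_{c\ge0}\,[U_i(c)-cv_i'(x)],\\
I_i^*(x,L):=(L-d_i(x))^+\,\one_{\{L\le\bar L_i(x)\}} .
\end{gathered}
\end{equation}

\begin{lem}\label{contract}
We have $\bar L_i(x)\in(x,\infty]$. The indemnity $I_i^*(x,L)$ attains $G_i[v](x,v_i'(x),L)$, and it is the only maximizer unless $L=\bar L_i(x)$.
\end{lem}

\begin{pf}
Write $d=d_i(x)$. We must maximize $v_i(w)-kw$ over $w\in[x-L,x]$. On $[a,\infty)$ this function increases strictly up to $x-d$ and then decreases strictly. If $B=-\infty$ or $L\le x$, the only maximizer is therefore $w=(x-L)\vee(x-d)$.

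If $B$ is finite and $L>x$, the function also decreases strictly on $[x-L,0]$. We must then compare $v_i(x-d)-k(x-d)$ with $B_i-k(x-L)$. The first is larger for $L<\bar L_i(x)$ and smaller for $L>\bar L_i(x)$. Finally, strict concavity gives $v_i(x-d)-B_i>k(x-d)$, so $\bar L_i(x)>x$. \hfill$\Box$
\end{pf}

\subsection{Verification}

\begin{thm}\label{ver1}
Let $v$ be a classical solution with floor $a$. Suppose that $v$ is bounded, or that $v_i(x)\le\Psi_i(y)+xy$ for all $x,y>0$ and $i\in\St$. Then for $x>a$ the rule \eqref{feedback}, evaluated at $(X_{t-},\epsilon_{t-})$, defines a policy $u^*$ with $J(x,i;u^*)\ge v_i(x)$. If $B=-\infty$, its wealth never reaches $a$.
\end{thm}

\begin{pf}
\emph{Step 1: Construction.} Between jumps of $N$ and $\epsilon$, the feedback equation is a one-dimensional diffusion on $(a,\infty)$ with locally bounded Borel drift. Its diffusion coefficient is $2D_i[v](x,v_i')/(\kappa_iv_i')$, which is nonzero and locally Lipschitz. A one-dimensional equation with bounded Borel drift, and a bounded Lipschitz diffusion coefficient bounded away from zero, has a unique strong solution \citep{zvonkin}. By localization and concatenation we obtain $X$ up to and including
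\[
\tau_m:=m\wedge\inf\{t:X_t\notin(a+1/m,m)\}.
\]
Let $\tau:=\lim\tau_m$. The computation in Lemma \ref{budget} applies up to each $\tau_m$, so the maximal inequality gives $\sup_{t<\tau}H_tX_t<\infty$ a.s. On $\{\tau<\infty\}$, the process $X$ is therefore bounded, and $X_{\tau_m}\le a+1/m$ for large $m$. If $a=0$, setting $X=0$ from $\tau$ on gives a policy with $\Theta=\tau$.

If $B=-\infty$, a loss suffered at wealth $x$ leaves at least $x-d_i(x)>a$. In that case $X$ stays in a fixed compact subset of $(a,\infty)$ on $[0,\tau_m]$.

\emph{Step 2: If $a>0$, then $\tau=\infty$.} Let $\mathcal L$ be the generator of the feedback dynamics of $(X,\epsilon)$, so that $(\mathcal L-\delta)v+U(c^*)=0$. Fix $K$ larger than the initial wealth. For $0<\eta\le1$ put $w:=v(\cdot+\eta)-v\ge0$.

For $x'\in(a,K]$, test \eqref{hjb} at $x'+\eta$ with the amount of stock, the consumption and the retention $R=\ell_i(x')-I^*$ chosen at $x'$. Since $[a,K+1]$ is compact in $(0,\infty)$, we have $\av{(\ell_i(x'+\eta)-R)^+}\le\av{I^*}+C\eta$. Hence
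\[
(\mathcal L-\delta)[v(\cdot+\eta)](x',i)+U_i(c_i^*(x'))\le C\eta\,v_i'(x'+\eta)\le Cw_i(x').
\]
So $\mathcal Lw\le Cw$ on $(a,K]$, with $C$ independent of $\eta$. Let $\tau'$ be the minimum of $\tau_m$ and the hitting time of $K$. Apply It\^o's formula to $e^{-Ct}w$, divide by $\eta$ and let $\eta\downarrow0$. This gives
\[
E\big[e^{-C\tau'}v'_{\epsilon_{\tau'}}(X_{\tau'})\big]\le v_i'(x).
\]
Since $v'(a+)=\infty$, letting $m\to\infty$ shows that $\{\tau<\infty,\ \sup X<K\}$ is null. As $K$ is arbitrary, $\tau=\Theta=\infty$.

\emph{Step 3: The inequality.} By It\^o's formula, whose integrands are bounded on $[0,\tau_m]$,
\begin{equation}\label{ito}
v_i(x)=E\Big[\int_0^{\tau_m}e^{-\delta t}U_{\epsilon_t}(c^*_t)dt+\Xi_m\Big],\qquad
\Xi_m:=e^{-\delta\tau_m}v_{\epsilon_{\tau_m}}(X_{\tau_m}).
\end{equation}
On $\{\Theta<\infty\}$ we have $\Xi_m\to e^{-\delta\Theta}B_{\epsilon_\Theta}$, because $\epsilon$ is quasi-left-continuous. We claim that $(\Xi_m^+)$ is uniformly integrable and that $\limsup\Xi_m\le0$ on $\{\Theta=\infty\}$. This is clear for bounded $v$. In the other case, the strong Markov property gives, for every $y>0$,
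\[
\Xi_m\le E\Big[\int_{\tau_m}^\infty e^{-\delta t}\tilde U_{\epsilon_t}(yY_t)^+dt\,\Big|\,\F_{\tau_m}\Big]+yH_{\tau_m}X_{\tau_m}.
\]
By Lemma \ref{dual}, the first term is uniformly integrable and tends to $0$ on $\{\Theta=\infty\}$. The second has mean at most $xy$ and is at most $y\sup_tH_tX_t$. Since $y$ is arbitrary, the claim follows.

The reverse Fatou lemma in \eqref{ito} now yields
\[
v_i(x)\le E\Big[\int_0^\Theta e^{-\delta t}U_{\epsilon_t}(c_t^*)dt+e^{-\delta\Theta}B_{\epsilon_\Theta}\one_{\{\Theta<\infty\}}\Big]=J(x,i;u^*).
\]
If $B=-\infty$, this also forces $\Theta=\infty$ a.s. \hfill$\Box$
\end{pf}

For a classical solution $v$, a state $(x,i)$ with $x>a$, and an action $(\pi,c,I)$, put $p=v_i'(x)$. The shortfall of the action in the HJB equation is
\begin{equation}\label{gap}
\begin{split}
\Delta:={}&-\tfrac12\sigma_i^2x^2v_i''(x)(\pi-\pi_i^*(x))^2+\big[\tilde U_i(p)+cp-U_i(c)\big]\\
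&+\lambda_i\big\langle G_i[v](x,p,\ell_i(x))-v_i(x-\ell_i(x)+I)+(1+\theta_i)pI\big\rangle .
\end{split}
\end{equation}
The first two terms and the last integrand are nonnegative. We write $\Delta_t$ for the shortfall along a policy.

\begin{thm}\label{ver2}
Suppose that the $U_i$ are bounded and $v$ is a bounded classical solution. Then $v=V$, and every policy satisfies
\[
J(x,i;u)\le v_i(x)-E\int_0^\Theta e^{-\delta t}\Delta_t\,dt .
\]
\end{thm}

\begin{pf}
By It\^o's formula, $e^{-\delta t}v_{\epsilon_t}(X_t)+\int_0^te^{-\delta s}(U_{\epsilon_s}(c_s)+\Delta_s)ds$, stopped at $\Theta_m$, is a local martingale. It is bounded below, so it is a supermartingale. Letting $m\to\infty$ gives the inequality. Theorem \ref{ver1} then gives $v=V$. \hfill$\Box$
\end{pf}

\section{Construction of the Value Function and Optimal Strategies}\label{sec_sol}

We call $v\in\K$ a \emph{supersolution} if $\Ha_i(\phi'(x),\phi''(x))\le D_i[v](x,\phi'(x))$ whenever a $C^2$ function $\phi$ touches some $v_i$ locally from below at $x>a$. We call it a \emph{subsolution} if the reverse inequality holds whenever $\phi$ touches $v_i$ locally from above at $x>a$ and $\phi'(x)>0>\phi''(x)$. As usual, it suffices to consider strict touching.

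\subsection{Regularity}

\begin{lem}\label{reg}
Let $v\in\K$ be a supersolution and a subsolution. If $B=-\infty$, assume also that $v_i'(a+)=\infty$ for every $i$. Then $v$ is a classical solution.
\end{lem}

\begin{pf}
Fix $i$ and write $D=D_i[v]$.

\emph{Step 1: Preliminaries.} A concave function is twice differentiable almost everywhere, and at such points the supersolution property gives $D(x,v_i'(x))\ge0$. By Lemma \ref{D}(b),
\begin{equation}\label{Dpos}
D(x,p)\ge0\quad\text{for }x>a\text{ and }p\in[v_i'(x+),v_i'(x-)].
\end{equation}
If $B$ is finite, comparing $v$ with the constant vector $B$ in Lemma \ref{D}(c) gives
\begin{equation}\label{Dup}
D(x,p)\le\beta_i(v_i(x)-B_i)+U_i(0)-\tilde U_i(p).
\end{equation}
Since $\tilde U_i(0)>U_i(0)$, the two inequalities exclude $v_i\equiv B_i$. So in all cases $\bar p:=v_i'(a+)>0$.

Since $\Ha_i(p,0)=\infty$ for $p>0$, the function $v_i$ is not affine with positive slope on any interval. Let $\hat v(p):=\sup_{x>a}[v_i(x)-px]$. For $0<p<\bar p$, the supremum is attained at a unique point $\chi(p)>a$. The function $\chi=-\hat v'$ is continuous and nonincreasing, and $\chi(\bar p-)=a$.

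\emph{Step 2: We show that $\chi$ is $C^1$ and}
\begin{equation}\label{ode}
-\gamma_ip^2\chi'(p)=D(\chi(p),p),\qquad0<p<\bar p .
\end{equation}
The function $g(p):=D(\chi(p),p)/(\gamma_ip^2)$ is continuous, and nonnegative by \eqref{Dpos}. Fix $p_0$, put $x_0=\chi(p_0)$, and for $b>0$ consider the conjugate parabolas
\begin{align*}
\hat\phi(p)&=\hat v(p_0)-x_0(p-p_0)+\tfrac b2(p-p_0)^2,\\
\phi(x)&=v_i(x_0)+p_0(x-x_0)-\tfrac1{2b}(x-x_0)^2 .
\end{align*}
Recall that $v_i(x)=\min_{p\ge0}[\hat v(p)+px]$. If $\hat v\le\hat\phi$ near $p_0$, the choice $p=p_0-(x-x_0)/b$ shows that $v_i\le\phi$ near $x_0$. The subsolution property then gives $b\ge g(p_0)$.

If $\hat v\ge\hat\phi$ on $[p_0-\eta,p_0+\eta]$, then for $|x-x_0|\le b\eta/2$ the convex function $\hat v(p)+px$ attains its minimum in that interval. So $v_i\ge\phi$ near $x_0$, and the supersolution property gives $b\le g(p_0)$.

Since $\hat v$ is convex and $g\ge0$, these two facts say that $\hat v''=g$ in the viscosity sense. The difference between $\hat v$ and a second primitive of $g$ is thus both convex and concave. This proves \eqref{ode}.

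\emph{Step 3: We show that $\bar p=\infty$ and $\chi(0+)=\infty$.} If $\bar p<\infty$, then $B$ is finite and $a=0$. By \eqref{Dup} and \eqref{ode}, $|\chi'|\le C\chi$ near $\bar p$. This contradicts $\chi>0$ and $\chi(\bar p-)=0$.

Suppose $x_0:=\chi(0+)<\infty$. Then $v_i'(x_0+)=0$, so $D(x_0,0)\ge0$ and $\tilde U_i(0)<\infty$. We have $v_j(\chi(p))\le v_j(x_0)$ for all $j$, and $v_i(\chi(p))\ge v_i(x_0)-px_0$. Lemma \ref{D}(a) gives
\[
D(\chi(p),p)\ge\tilde U_i(0)-\tilde U_i(p)-Cp\ge p\,(c(p)-C),
\]
where $c(p)$ attains $\tilde U_i(p)$. Since $U_i$ is strictly increasing, $c(p)\to\infty$ as $p\downarrow0$. So $-\chi'(p)\ge1/p$ for small $p$, which contradicts $x_0<\infty$.

\emph{Step 4: We show that $\chi'<0$.} Suppose $\chi'(p_0)=0$ and put $x_0=\chi(p_0)$. Then $D(x_0,p_0)=0$, and Lemma \ref{D}(b) gives
\[
D(x_0,p)\ge D(\chi(p),p)-C|\chi(p)-x_0|\ge-o(|p-p_0|).
\]
As $D(x_0,\cdot)$ is concave, it has a global maximum at $p_0$, so $D(x_0,\cdot)\le0$. By \eqref{ode}, $|\chi'|\le C|\chi-x_0|$ on each compact subinterval of $(0,\infty)$. Gronwall's inequality gives $\chi\equiv x_0$, contrary to Step 3.

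Thus $\chi$ is a $C^1$ diffeomorphism from $(0,\infty)$ onto $(a,\infty)$. Its inverse is $v_i'$, and \eqref{ode} becomes \eqref{hjb}. \hfill$\Box$
\end{pf}

\subsection{Bounded utilities}

\begin{prop}\label{perron}
If the $U_i$ are bounded and Lipschitz, there is a bounded classical solution.
\end{prop}

\begin{pf}
Subtracting $U_i(0)$ from $U_i$ and $B_i$ from $v_i$ leaves $D_i$ unchanged, so we may assume $U_i(0)=B_i=0$. Choose $\vartheta\in(0,1)$ with $\vartheta r_i+\vartheta\gamma_i/(1-\vartheta)\le\delta$ for all $i$. Choose $K$ with $\vartheta K\ge U_i'(0)$ and $\delta K\ge\sup U_i$ for all $i$. Then $\tilde U_i(p)=0$ for $p\ge\vartheta K$. By Lemma \ref{D}(a), $\bar w_i(x):=K\min\{(x^+)^\vartheta,1\}$ is a supersolution; note that no test function touches it from below at $x=1$.

Let $v$ be the pointwise infimum of all supersolutions in $\K$. Then $0\le v\le\bar w$ and $v\in\K$. By Lemma \ref{reg}, the next two steps suffice.

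\emph{Step 1: $v$ is a supersolution.} Let $\phi$ touch $v_i$ strictly from below at $x$. Take supersolutions $w^n$ with $w_i^n(x)\to v_i(x)$. Then $w_i^n-\phi$ has local minima $x_n\to x$ with $(w_i^n-v_i)(x_n)\to0$. By Lemma \ref{D}(c),
\[
\Ha_i(\phi'(x_n),\phi''(x_n))\le D_i[v](x_n,\phi'(x_n))+\beta_i(w_i^n-v_i)(x_n).
\]
Let $n\to\infty$, using Lemma \ref{D}(b) and the lower semicontinuity of $\Ha_i$.

\emph{Step 2: $v$ is a subsolution.} Suppose that the inequality fails for a function $\phi$ that touches $v_i$ from above at $x_0$, with $\phi'(x_0)>0>\phi''(x_0)$. Put $\phi_\eta(x):=\phi(x)+(x-x_0)^4-\eta^4/2$. For small $\eta$, on the interval $|x-x_0|\le\eta$, this function is increasing and concave, and
\[
\Ha_i(\phi_\eta',\phi_\eta'')<D_i[v](x,\phi_\eta')-\beta_i\eta^4 .
\]
Obtain $w$ from $v$ by replacing $v_i$ with $v_i\wedge\phi_\eta$ on that interval. Nothing changes near the endpoints, so $w\in\K$. Also $v-\eta^4\le w\le v$.

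Where $w_j(x)=v_j(x)$, a function touching $w_j$ from below also touches $v_j$, and $D_j[w]\ge D_j[v]$ by Lemma \ref{D}(c). Where $w_i(x)<v_i(x)$, we have $w_i=\phi_\eta$ locally and $D_i[w]\ge D_i[v]-\beta_i\eta^4$. So $w$ is a supersolution with $w_i(x_0)<v_i(x_0)$, a contradiction. \hfill$\Box$
\end{pf}

\subsection{General utilities}

\begin{thm}\label{main}
Under the standing assumptions of Section \ref{sec_model}, suppose that \eqref{A} holds, together with one of the following:
\begin{description}
\item[(i)] $V_i(x)>-\infty$ for all $x>0$ and $i\in\St$, which is automatic if every $U_i(0)$ is finite;
\item[(ii)] $U_i(0)=-\infty$ for every $i$, and $V$ is not identically $-\infty$.
\end{description}
Then there is $a\in[0,\infty)$, equal to $0$ in case (i), with the following properties.
\begin{description}
\item[(a)] For every $i$, $V_i=-\infty$ on $(0,a)$. On $(a,\infty)$, $V$ coincides with a classical solution of \eqref{hjb} with floor $a$. In particular, it is $C^2$ there and $V_i'>0>V_i''$.
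\item[(b)] For every $x>a$, the rule \eqref{feedback} with $v=V$ defines an optimal policy. If $B=-\infty$, its wealth never reaches $a$.
\item[(c)] Every optimal policy started at $x>a$ satisfies the following, $dt\otimes d\Po$-a.e.\ on $\{X_t>a\}$. The proportion $\pi_t$ equals $\pi^*$. The rate $c_t$ maximizes $U(c)-cV'(X_t)$. The indemnity $I_t(z)$ equals $I^*$ for $F$-a.e.\ $z$ with $\ell(X_t,z)\ne\bar L(X_t)$.
\end{description}
\end{thm}

\begin{pf}
\emph{Step 1: Approximation.} Let $U_i^n(c):=U_i\big(\frac1n+\frac{nc}{n+c}\big)$, and mark the associated objects with the superscript $n$. These utilities are bounded, Lipschitz, concave and strictly increasing. They converge to $U_i$ on $[0,\infty)$, and
\[
U_i^n(c)\ge U_i(c\wedge1),\qquad\tilde U_i^n(p)\le\tilde U_i(p)+p/n .
\]
Hence $\tilde U_i^n\to\tilde U_i$ locally uniformly on $(0,\infty)$, and $\tilde U_i^n(p)\le\tilde U_i(p\wedge1)+1$. By Lemma \ref{dual} and Fatou's lemma, $\limsup\Psi^n\le\Psi$, and $\liminf J^n(x,i;u)\ge J(x,i;u)$ for every policy.

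By Proposition \ref{perron} and Theorem \ref{ver2}, $V^n$ is a classical solution $v^n$, and $v_i^n(x)\le\Psi_i^n(y)+xy$ by Lemma \ref{dual}. By Helly's theorem, $v^n$ converges pointwise on $\R$ along a subsequence. The limit $v$ is nondecreasing, concave on $(0,\infty)$ and equal to $B$ on $(-\infty,0]$. It satisfies
\begin{equation}\label{sandwich}
V_i(x)\le v_i(x)\le\Psi_i(y)+xy,\qquad x,y>0 .
\end{equation}
Thus $v_i(0+)=B_i$ and $v_i(x)^+/x\to0$ as $x\to\infty$. Let $a_i:=\inf\{x>0:v_i(x)>-\infty\}$. If $0<a_i<\infty$, redefine $v_i(a_i):=v_i(a_i+)$, which preserves \eqref{sandwich}. If $B$ is finite, then $v\in\K$ and we go to Step 4. In Steps 2 and 3, $B=-\infty$.

\emph{Step 2: The floors coincide.} Fix $i$ with $a_i<\infty$, and let $\chi_i^n$ be the inverse of $(v_i^n)'$. Fix $p>0$ and $x_1>a_i$. Constants $C_p$ do not depend on $n$. For $s\in[p,2p]$,
\[
v_i^n(\chi_i^n(s))-s\chi_i^n(s)\ge v_i^n(x_1)-sx_1\ge-C_p .
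\]
Also $v_j^n(x)\le C_p+px/2$ for all $j$ and $x>0$. Hence $\chi_i^n(s)\le C_p$ and $v_i^n(\chi_i^n(s))\ge-C_p$. For $j\ne i$, \eqref{ode} and Lemma \ref{D}(a) give
\[
-\gamma_is^2(\chi_i^n)'(s)\ge-C_p-q_{ij}v_j^n(\chi_i^n(p)),\qquad p\le s\le2p .
\]
Dividing by $s^2$ and integrating, we find $v_j^n(\chi_i^n(p))\ge-C_p$, which now holds for every $j$. If $x>a_i$ and $v_i'(x-)<p$, then $\chi_i^n(p)\le x$ for large $n$. Therefore
\begin{equation}\label{harnack}
v_j(x)\ge-C_p\quad\text{for all }j,\text{ whenever }x>a_i\text{ and }v_i'(x-)<p .
\end{equation}
This gives $a_j\le a_i$. By symmetry, all the $a_i$ equal one number $a<\infty$, and $v\in\K$.

\emph{Step 3: We show that $v_i'(a+)=\infty$ for all $i$.} By \eqref{harnack}, it suffices to find one $j$ with $v_j(a)=-\infty$. If $a=0$, any $j$ will do. Let $a>0$, so that we are in case (ii). Consider the income under full insurance,
\[
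\iota_j(x):=r_jx-\lambda_j(1+\theta_j)\av{\ell_j(x)} .
\]
If $\iota_j(a)>0$ for all $j$, the same holds at some $x\in(0,a)$. Full insurance with $\pi=0$ and $c=\iota(x)$ then keeps wealth constant and has finite utility, contrary to \eqref{sandwich}. So we can fix $j$ with $\iota_j(a)\le0$.

Suppose $v_j(a)>-\infty$. For all but countably many $p>0$, the function $v_j(x)-px$ has a unique maximizer $\chi=\chi(p)\ge a$. We consider only such $p$. The sequence $x_n:=\chi_j^n(p)$ is bounded. By monotonicity and right-continuity, each of its limit points is a maximizer. Hence $x_n\to\chi$ and $v_j^n(x_n)\to v_j(\chi)$. For $\eta>0$, splitting according to whether $x_n-R<a-\eta$ gives
\[
G_j[v^n](x_n,p,L)\le\max\big\{v_j^n(a-\eta),\ v_j^n(x_n)-kL+k(x_n-a+\eta)\big\}.
\]
The first entry tends to $-\infty$. Put $L=\ell_j(x_n,z)$, integrate, and let $n\to\infty$ and then $\eta\downarrow0$. We obtain
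\[
\liminf_nD_j^n[v^n](x_n,p)\ge\delta v_j(\chi)-\sum_lq_{jl}v_l(\chi)-\tilde U_j(p)-p\,\iota_j(\chi)-\lambda_jk(\chi-a).
\]
As $p\to\infty$, we have $\chi(p)\to a$ and
\begin{equation}\label{small}
0\le p(\chi(p)-a)\le v_j(\chi(p))-v_j(a)\to0 .
\end{equation}
Moreover $\iota_j(\chi)\le C(\chi-a)$ and $\tilde U_j(p)\to U_j(0)=-\infty$. So the lower limit above exceeds $\gamma_j$ for large $p$. Apply Fatou's lemma to \eqref{ode} for $v^n$. For large $p<p'$ it gives $\chi(p)-\chi(p')\ge1/p-1/p'$. Letting $p'\to\infty$ contradicts \eqref{small}.

\emph{Step 4: Proof of (a) and (b).} Let $\phi$ touch $v_i$ strictly at $x>a$. Then $v_i^n-\phi$ has local extrema $x_n\to x$ of the same type, and $p_n:=\phi'(x_n)\to p:=\phi'(x)$. If $p>0$, Lemma \ref{D}(d) gives $D_i^n[v^n](x_n,p_n)\to D_i[v](x,p)$. If $p=0$, the upper limit is at most $D_i[v](x,0)$, because $\liminf\tilde U_i^n(p_n)\ge\tilde U_i(0)$. So $v$ is a supersolution and a subsolution, and it is a classical solution by Lemma \ref{reg}. Theorem \ref{ver1} and \eqref{sandwich} give $V_i(x)\le v_i(x)\le J(x,i;u^*)$ for $x>a$. This proves (a) and (b).

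\emph{Step 5: Proof of (c).} On $(a,\infty)$ we have $(v^n)'\to v'$ by concavity, and then $(v^n)''\to v''$ by \eqref{hjb}. Also $\lim v^n\le v$ on all of $\R$. By Lemma \ref{D}(d) and Fatou's lemma, $\liminf\Delta_t^n\ge\Delta_t$ on $\{X_t>a\}$ for any policy. Passing to the limit in Theorem \ref{ver2} gives
\[
J(x,i;u)\le V_i(x)-E\int_0^\Theta e^{-\delta t}\Delta_t\one_{\{X_t>a\}}dt .
\]
For an optimal policy, each term of \eqref{gap} must therefore vanish a.e.\ on $\{X_t>a\}$. Lemma \ref{contract} completes the proof. \hfill$\Box$
\end{pf}

The assumption $\mu_i\ne r_i$ cannot simply be dropped. With one regime, no loss and $\mu=r=\delta$, Jensen's inequality gives $V(x)=U(\delta x)/\delta$, which inherits every kink of $U$.

\section{Finiteness of the Value Function}\label{sec_fin}

In this section we no longer assume \eqref{A}, and the loss is affine:
\begin{equation}\label{affine}
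\ell_i(x,z)=\xi_i(z)x+\zeta_i(z),\qquad0\le\xi_i\le1,\quad\zeta_i\ge0,\quad\av{\zeta_i}<\infty .
\end{equation}
The numbers $\alpha_\pm$ and $\hat r_i$ are computed from this $\xi$. Let $P_i:=\lambda_i(1+\theta_i)\av{\zeta_i}$ be the premium for full insurance of $\zeta_i$. For either root $\alpha$ and a locally bounded predictable $c\ge0$, the process
\begin{equation}\label{XZ}
X_t=Z_t\Big(x-\int_0^t\frac{c_s+P_{\epsilon_s}}{Z_s}\,ds\Big),
\end{equation}
stopped at zero, is the wealth of a policy. That policy consumes $c$ until bankruptcy, invests the same proportion as $Z$, and buys the indemnity $(\xi-\nu)^+X_{t-}+\zeta$.

\begin{thm}\label{upper}
Assume \eqref{affine} and that $V$ is not identically $-\infty$. Then $V_i(x)<\infty$ for all $x$ and $i$ if and only if \eqref{A} holds.
\end{thm}

\begin{pf}
Sufficiency is Lemma \ref{dual}. Suppose that the integral in \eqref{A} diverges for regime $j$, and take $\alpha=\alpha_+$. For $1\le k\le n$ put
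\[
b_k:=2^k,\quad m_k:=U_j'(b_k),\quad\Sigma_n:=\sum_{k\le n}b_km_k^{1/(1-\alpha)},\quad x_k:=\frac{b_km_k^{1/(1-\alpha)}}{\Sigma_n}.
\]
Then $\Sigma_n\to\infty$. Let $\tau_k$ and $\Omega_k$ be $T_b$ and $\Omega_{b,j}$ for $b=(2b_k/x_k)^\alpha$, and define
\[
c_t:=Z_{t-}\sum_{k\le n}x_k\one_{\{\tau_k<t\le\tau_k+1\}} .
\]
Then $\int_0^\infty c_t/Z_t\,dt\le1$. On $\Omega_k$ we have $c_t\ge b_k$ and $\epsilon_t=j$ for $t\in[\tau_k+1/2,\tau_k+1]$. By Lemma \ref{passage},
\begin{equation}\label{gain}
\sum_{k\le n}b_km_kE[e^{-\delta\tau_k};\Omega_k]\ge\frac1C\sum_{k\le n}b_km_k\Big(\frac{x_k}{b_k}\Big)^\alpha=\frac{\Sigma_n^{1-\alpha}}{C}.
\end{equation}
For all $c^0,c\ge0$ and $l\in\St$, concavity gives
\begin{equation}\label{layers}
U_l(c^0+c)\ge U_l(c^0\wedge1)+\tfrac12\one_{\{l=j\}}\sum_kb_km_k\one_{\{c\ge b_k\}} .
\end{equation}

Suppose first that $B$ is finite. On $\Omega_k$ we have $M>1/2$ up to $\tau_k$, so $Z_t\ge e^{\delta t/\alpha}/C$ for $t\le\tau_k+1$. Thus $\int_0^{\tau_k+1}P_{\epsilon_t}/Z_t\,dt\le K$ on $\Omega_k$, with $K$ independent of $k$ and $n$. The policy \eqref{XZ} with $x=K+2$ survives until $\tau_k+1$ on $\Omega_k$. By \eqref{gain} and \eqref{layers} with $c^0=0$, we get $V_i(K+2)\ge B_i+\Sigma_n^{1-\alpha}/C\to\infty$.

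Now let $B=-\infty$. Take a policy $u^0$ with $J(x_0,i;u^0)>-\infty$. It never goes bankrupt. Add to its wealth the process $X^1_t=Z_t(2-\int_0^tc_s/Z_s\,ds)$, together with the corresponding amount of stock, the consumption $c$ and the indemnity $(\xi-\nu)^+X^1_{t-}$. Since the loss is affine, the sum is a policy. By \eqref{gain} and \eqref{layers}, $V_i(x_0+2)=\infty$. \hfill$\Box$
\end{pf}

\begin{thm}\label{lower}
Assume \eqref{affine}. In each of the following cases, the stated condition is necessary and sufficient for $V_i(x)>-\infty$ to hold for all $x>0$ and $i\in\St$.
\begin{description}
\item[(a)] If some $P_j>0$: $U_i(0)>-\infty$ for every $i$.
\item[(b)] If all $P_j=0$ and $\min_j\hat r_j<0$: $\int_0^1U_i'(c)^{1/(1-\alpha_-)}dc<\infty$ for every $i$.
\item[(c)] If all $P_j=0$ and $\min_j\hat r_j\ge0$: $\int_0^1\ln^+U_i'(c)\,dc<\infty$ for every $i$ with $\hat r_i=0$.
\end{description}
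\end{thm}

\begin{pf}
Let $H^0$ be the process \eqref{H} with $h=1+\theta$ and $g=0$. If $\epsilon_0=j$, it vanishes from the first switch on, and it satisfies $EH_t^0=e^{-\hat r_jt}$ and $E(H_t^0)^2\le e^{Ct}$.

\emph{Step 1: Case (a).} If $B$ is finite, then $V\ge B$. If $B=-\infty$, a policy with $J(x,j;u)>-\infty$ never goes bankrupt. So $R_t=\ell(X_{t-})-I_t$ a.e., and $e_t=P_{\epsilon_t}$ a.e.\ in Lemma \ref{budget} for $H^0$. Hence
\begin{equation}\label{floorbound}
x\ge P_j\int_0^\infty e^{-\hat r_jt}dt\quad\text{whenever }P_j>0\text{ and }V_j(x)>-\infty .
\end{equation}
This fails for small $x$.

\emph{Step 2: Necessity in (b) and (c).} For $c,y\ge0$,
\[
(U_j(1)-U_j(c))^++yc\ge\int_0^1\min\{U_j'(w),y\}\,dw .
\]
Let $H$ be of the form \eqref{H}, and take $y=e^{\delta t}H_t$. If $V_j(x)>-\infty$, Lemma \ref{budget} gives
\[
\int_0^1\Phi(U_j'(w))\,dw<\infty,\qquad\Phi(y):=E_j\int_0^\infty\min\{ye^{-\delta t},H_t\}\one_{\{\epsilon_t=j\}}dt .
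\]

In case (b), take $\alpha=\alpha_-$ and $H_t=e^{-\delta t}Y_t$. For $y\ge1$ let $b=(Ky)^{\alpha/(\alpha-1)}$, with $K\ge1$ so large that $Y\ge y$ on $[T_b,T_b+1]$ whenever $\Omega_{b,j}$ occurs. Lemma \ref{passage} gives $\Phi(y)\ge y/(Cb)\ge y^{1/(1-\alpha)}/C$.

In case (c), let $\hat r_j=0$ and take $H=H^0$. Since $\min\{w,H\}\ge H-H^2/w$, we have $E\min\{ye^{-\delta t},H_t^0\}\ge1-e^{Ct}/y$. So $\Phi(y)\ge C^{-1}\ln^+(y/2)$. In both cases the stated condition follows.

\emph{Step 3: A reduction for sufficiency.} Fix $x>0$. Let $\St_0=\St$ in case (b), and $\St_0=\{i:\hat r_i=0\}$ in case (c). Put $b_k:=2^{-k}$ and $m_k:=2+\sum_{i\in\St_0}U_i'(b_{k+1})$. For $i\in\St_0$, $c\ge0$ and any $k_0$,
\[
U_i(c)\ge U_i(b_{k_0})-\sum_{k\ge k_0}b_km_k\one_{\{c<b_k\}} .
\]
We will finance $c_t:=\sum_{k\ge k_0}b_k\one_{\{t\le\tau_k\}}$, with stopping times $\tau_k$ such that
\begin{equation}\label{goal}
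\sum_kb_km_kEe^{-\delta\tau_k}<\infty .
\end{equation}
The discounted negative part of utility in the regimes of $\St_0$ is then integrable.

\emph{Step 4: Sufficiency in (b).} Take $\alpha=\alpha_-$ and $A_t:=\int_0^tds/Z_s$. Let $T$ be an independent exponential time of rate $\delta$. We need the tail bound
\begin{equation}\label{tail}
\Po(A_T\ge w)\le Cw^\alpha,\qquad w>0 .
\end{equation}
It is of the type known for perpetuities \citep{goldie}, and we prove it directly. For integers $l\ge0$, let $t_l$ be the first time at which $1/Z\ge2^{-l}w$. Put $K:=(1-\alpha)\ln2/\delta$. By Lemma \ref{passage},
\[
\Po(T\ge t_l+Kl)\le C(2^{-l}w)^\alpha e^{-\delta Kl}=Cw^\alpha2^{-l}.
\]
Outside the union of these events, $A_T\le\sum_{l\ge1}2^{1-l}wKl=4Kw$. This proves \eqref{tail}.

Put $n_k:=m_k^{1/(1-\alpha)}$ and $\tau_k:=\inf\{t:A_t\ge n_k\}$. The integral condition gives $\sum_kb_kn_k<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}b_kn_k\le x/2$. Then the wealth \eqref{XZ} stays positive. By \eqref{tail}, $m_kEe^{-\delta\tau_k}\le Cm_kn_k^\alpha=Cn_k$, which gives \eqref{goal}.

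\emph{Step 5: Sufficiency in (c).} Put $\hat W_t:=\int_0^t\kappa^{-1}dW_s$ and $K:=\sqrt{2\delta}\,\min_i|\kappa_i|$. Let $n_k:=K^{-1}\ln m_k$ and $\tau_k:=\inf\{t:\hat W_t\le-n_k\}$. Since $\exp(-K\hat W_t-\delta t)$ is a supermartingale, $m_kEe^{-\delta\tau_k}\le1$, and \eqref{goal} holds. The integral condition again allows us to choose $k_0$ with $\sum_{k\ge k_0}b_kn_k\le x/2$.

Insure fully, hold the amount $c_t/(\mu-r)$ in the stock, and consume $c_t+\hat rX_t$. Wealth is then
\[
X_t=x+\sum_{k\ge k_0}b_k\hat W_{t\wedge\tau_k}\ge x/2 .
\]
In a regime $i\notin\St_0$, consumption is at least $\hat r_ix/2>0$. So $J>-\infty$. \hfill$\Box$
\end{pf}

\section{Economic Analysis}\label{sec_econ}

\subsection{Impact of risk aversion on finiteness}

Let $\ell_i=\xi_ix$ with $0\le\xi_i\le1$, and let $U_i'(c)$ be a positive multiple of $c^{\alpha_i-1}$ with $\alpha_i<1$. Put $\alpha_-:=-\infty$ if $\min_i\hat r_i\ge0$. By Theorems \ref{upper} and \ref{lower}, $V$ is finite everywhere if and only if
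\[
\alpha_-<\alpha_i<\alpha_+\quad\text{for every }i .
\]
Theorem \ref{main} then provides an optimal policy, even when the exponents differ between regimes. For a common exponent $\alpha\ne0$, the conditions of \citet{zou} require at least $\max_i\psi_i(\alpha)<\delta$. Here $\rho(\alpha)<\delta$ suffices, and $\rho(\alpha)<\max_i\psi_i(\alpha)$ unless all the $\psi_i(\alpha)$ are equal. The tests also settle borderline cases. If $U_i'(c)=c^{\alpha_+-1}(\ln c)^{-m}$ for large $c$, then \eqref{A} holds exactly when $m>1-\alpha_+$.

\subsection{Impact of bankruptcy on the optimal contract}

Since $\bar L_i(x)>x$, the contract in Theorem \ref{main} is a plain deductible whenever losses do not exceed wealth. Larger losses can change its form. Take $U_i(c)=c^\alpha$ and $\ell_i(x,z)=\eta_i(z)x$, where $\eta_i\ge0$ is integrable. Let $0<\alpha<\alpha_+$, with $\alpha_+$ computed from $\xi_i=\eta_i\wedge1$. By scaling, $V_i$ is a positive multiple of $x^\alpha$, and \eqref{dL} gives
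\[
I^*=(\eta_i(z)-\nu_i)^+\,x\,\one_{\{\eta_i(z)\le\nu_i+(1-\nu_i)/\alpha\}} .
\]
This agrees with Proposition 4.3 of \citet{zou} when $\eta_i\le1$, as in their numerical examples. If some $\eta_i$ exceeds $\nu_i+(1-\nu_i)/\alpha$ with positive probability, Theorem \ref{main}(c) shows that the contract $(\eta_i-\nu_i)^+x$ is not optimal.

More generally, if $B$ is finite and \eqref{A} holds, then
\[
\bar L_i(x)\le x+\frac{V_i(x)-B_i}{V_i'(x)}\to0\quad\text{as }x\downarrow0 .
\]
So if losses are bounded away from zero, a sufficiently poor investor buys no insurance. This is a dynamic counterpart of the judgment-proof effect of \citet{shavell}.

The behavior is different when $U_i(0)=-\infty$ for every $i$. Assume \eqref{A}, \eqref{affine} and $\hat r_i>0$ for all $i$. If $x>\max_iP_i/\hat r_i$, then full insurance with $\pi=0$ and $c=\hat rx-P$ has finite utility. Together with \eqref{floorbound}, this identifies the floor in Theorem \ref{main} as
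\[
a=\max_i\frac{P_i}{\hat r_i}.
\]
For example, a logarithmic investor facing a wealth-independent loss always keeps enough wealth to pay the full premium forever in the worst regime, however rarely that regime occurs.

\section{Conclusions}\label{sec_con}

Under the assumptions of Theorem \ref{main}, the consumption, investment and insurance problem with regime switching has a smooth, strictly concave value function and an optimal feedback policy above a wealth floor. Neither homogeneity of the utilities nor convexity of the problem is needed. The optimal contract has a deductible, and it also has a cutoff when bankruptcy has finite utility. For affine losses with slope in $[0,1]$, finiteness of the value function is decided by explicit tests on the utilities.

We have not shown that \eqref{A} is necessary for other losses. We have not treated initial wealth exactly at a positive floor, or a positive floor when $U_i(0)$ is finite in only some regimes. Finally, the truncated indemnity is not monotone in the loss. The model permits this, and requiring monotone contracts would lead to a different problem.

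\begin{thebibliography}{99}

\bibitem[Alvarez et al.(1997)]{all} Alvarez, O., Lasry, J.-M., Lions, P.-L., 1997. Convex viscosity solutions and state constraints. J. Math. Pures Appl. 76, 265--288.

\bibitem[Arrow(1963)]{arrow} Arrow, K.J., 1963. Uncertainty and the welfare economics of medical care. Amer. Econ. Rev. 53, 941--973.

\bibitem[Gajek and Zagrodny(2004)]{gajek} Gajek, L., Zagrodny, D., 2004. Reinsurance arrangements maximizing insurer's survival probability. J. Risk Insur. 71, 421--435.

\bibitem[Goldie(1991)]{goldie} Goldie, C.M., 1991. Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. 1, 126--166.

\bibitem[Gutekunst et al.(2025)]{ghh} Gutekunst, F., Herdegen, M., Hobson, D., 2025. Optimal investment and consumption in a stochastic factor model. arXiv:2509.09452.

\bibitem[Herdegen et al.(2021)]{hhj} Herdegen, M., Hobson, D., Jerome, J., 2021. An elementary approach to the Merton problem. Math. Finance 31, 1218--1239.

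\bibitem[Huang et al.(2026)]{huang} Huang, Y.-J., Ignat, L., Pirvu, T.A., Vafadar, R., 2026. Optimal investment with switching preferences. arXiv:2607.22536.

\bibitem[Huberman et al.(1983)]{huberman} Huberman, G., Mayers, D., Smith, C.W., 1983. Optimal insurance policy indemnity schedules. Bell J. Econ. 14, 415--426.

\bibitem[Ishii(1987)]{ishii} Ishii, H., 1987. Perron's method for Hamilton--Jacobi equations. Duke Math. J. 55, 369--384.

\bibitem[Karatzas et al.(1986)]{klss} Karatzas, I., Lehoczky, J.P., Sethi, S.P., Shreve, S.E., 1986. Explicit solution of a general consumption/investment problem. Math. Oper. Res. 11, 261--294.

\bibitem[Kramkov and Schachermayer(2003)]{ks} Kramkov, D., Schachermayer, W., 2003. Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. Ann. Appl. Probab. 13, 1504--1516.

\bibitem[Liu et al.(2014)]{liu} Liu, J., Yiu, K.F.C., Siu, T.K., Ching, W.K., 2014. Optimal insurance in a changing economy. Math. Control Relat. Fields 4, 187--202.

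\bibitem[Merton(1969)]{merton} Merton, R.C., 1969. Lifetime portfolio selection under uncertainty: the continuous-time case. Rev. Econ. Stat. 51, 247--257.

\bibitem[Moore and Young(2006)]{moore} Moore, K.S., Young, V.R., 2006. Optimal insurance in a continuous-time model. Insurance Math. Econom. 39, 47--68.

\bibitem[Mostovyi(2015)]{mostovyi} Mostovyi, O., 2015. Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. Finance Stoch. 19, 135--159.

\bibitem[Shavell(1986)]{shavell} Shavell, S., 1986. The judgment proof problem. Int. Rev. Law Econ. 6, 45--58.

\bibitem[Sotomayor and Cadenillas(2009)]{sotomayor} Sotomayor, L.R., Cadenillas, A., 2009. Explicit solutions of consumption-investment problems in financial markets with regime switching. Math. Finance 19, 251--279.

\bibitem[Steffensen and S{\o}e(2023)]{steffensen} Steffensen, M., S{\o}e, J.B., 2023. Optimal consumption, investment, and insurance under state-dependent risk aversion. ASTIN Bull. 53, 104--128.

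\bibitem[Zariphopoulou(1994)]{zari} Zariphopoulou, T., 1994. Consumption-investment models with constraints. SIAM J. Control Optim. 32, 59--85.

\bibitem[Zou and Cadenillas(2014)]{zou} Zou, B., Cadenillas, A., 2014. Explicit solutions of optimal consumption, investment and insurance problems with regime switching. Insurance Math. Econom. 58, 159--167. arXiv:1402.3562.

\bibitem[Zvonkin(1974)]{zvonkin} Zvonkin, A.K., 1974. A transformation of the phase space of a diffusion process that removes the drift. Math. USSR-Sb. 22, 129--149.

\end{thebibliography}

\end{document}
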